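# One Projection for Location, Two for Scatter: Stahel–Donoho Weights With Dimension-Free Bias

Claude

*Autonomous unpublished manuscript*

The Stahel–Donoho estimator is a weighted mean and covariance matrix whose weights are computed from all univariate projections of the data. With the median and MAD and any of the usual weight functions, its maximum scatter bias grows at least linearly with the dimension $p$. We show that this growth can be removed by using *fewer* projections. For location, the weights are computed from a single direction, the global maximizer of an affine invariant index. For normal data with unknown covariance matrix and a fraction $\varepsilon$ of arbitrary added outliers, the weighted mean attains the minimax rate $\varepsilon+\sqrt{p/n}$, provided that $\varepsilon$ and $p/n$ are below a constant. For scatter, one direction cannot give bounded bias when $p\ge4$, but two suffice: if the data are first standardized by an estimator with the minimax rate, then weights read from one scatterplot retain that rate under the same conditions. The results rest on two sharp inequalities valid for arbitrary data. In particular, for each $s>0$ every data set has a plane projection in which any fraction $\alpha$ of the points that appears to have diameter at most $s$ has standard deviation at most $\sqrt2\,s/\alpha$ in every direction.

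KEY WORDS: Bias robustness; Minimax rate; Multivariate location and scatter; Plank theorems; Projection pursuit.

## 1. INTRODUCTION

The estimator of Stahel (1981) and Donoho (1982) starts from the principle that each multivariate outlier is exposed by some projection of the data. Since different outliers may call for different projections, it inspects them all. In this article we show that the quantifiers may be exchanged: one projection exposes, simultaneously, enough of the outliers to make the rest harmless.

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$, and let $\mu$ and $\sigma$ be equivariant univariate location and scale statistics. Put

$$r_1(y,a,X)=\frac{|a'y-\mu(a'X)|}{\sigma(a'X)},\qquad r(y,X)=\sup_{a\ne0}r_1(y,a,X).\tag{1}$$

Given weights $w_i$, define

$$t=\frac{\sum w_ix_i}{\sum w_i},\qquad V=\frac{\sum w_i(x_i-t)(x_i-t)'}{\sum w_i}.\tag{2}$$

The Stahel–Donoho estimator (SDE) corresponds to $w_i=w(r(x_i,X))$. For $k=1,2$ we shall use the condition

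$$w\text{ is positive and Lipschitz on }[0,\infty),\text{ and }(1+r^2)^kw(r)\text{ is bounded.}\tag{$W_k$}$$

Tyler (1994) studied the breakdown point of the SDE. Maronna and Yohai (1995) proved its $\sqrt n$-consistency and found it superior to its competitors in moderate dimensions. They left two questions open: which weights minimize the maximum bias, and how many directions should replace the supremum in (1). The number of subsampled directions that they need is exponential in $p$, and the biases that they tabulate grow with $p$ even when all directions are used. Limit distributions and point-mass biases were later obtained by Zuo, Cui, and He (2004) and Zuo and Cui (2005). Peña and Prieto (2001) proposed using $2p$ directions of extreme kurtosis.

At the contaminated normal model, the minimax rate is $\varepsilon+\sqrt{p/n}$, both for location and for scatter in operator norm (Chen, Gao, and Ren 2018). This rate is attained by depth estimators. It is also attained by projection estimators, which fit a parameter to all projections at once (Maronna, Stahel, and Yohai 1992; Tyler 1994; Depersin and Lecué 2021). Weighted means with dimension-free error are produced by filters, which downweight points repeatedly along new directions (Diakonikolas et al. 2019). For known covariance matrix, filters with error $O(\varepsilon)$ use at least of order $\log(1/\varepsilon)$ directions in each round (Diakonikolas et al. 2018), and a number of rounds polylogarithmic in $p/\varepsilon$ suffices (Diakonikolas, Kane, Pensia, and Pittas 2023). We know of no earlier result in which weights depending on a bounded number of projections give dimension-free bias. We show that the exact number needed is one for location and two for scatter.

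Our directions maximize a geometric mean. This device is known from work on the plank theorems of Bang (1951) and Ball (2001), where one maximizes a product of linear forms and studies it along great circles (Ortega-Moreno 2021; Glazyrin, Karasev, and Polyanskii 2023). Those results keep the maximizer away from each of several hyperplanes. We need instead a bound on the moments of all the observations that the projection fails to expose.

The plan of the article is the following. In Section 2 we bound the bias of the SDE from below. In Section 3 we treat location with one direction. In Section 4 we give the general inequalities, apply them to scatter, and discuss breakdown and computation. In Section 5 we deal with outlier detection, and in Section 6 we summarize the results and their limitations. Appendix A contains the proofs, and Appendix B an explicit calculation that they require.

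## 2. BIAS OF THE ORDINARY ESTIMATOR

For a distribution $F$, define $t(F)$ and $V(F)$ by replacing the sample with $F$ in (1)–(2). Let $\operatorname{cond}(V)$ be the ratio of the extreme eigenvalues of $V$. For $0<\varepsilon<1/2$ and $z$ standard normal, define $b_1<b_2$ by

$$P(|z|\le b_1)=\frac{1-2\varepsilon}{2(1-\varepsilon)},\qquad P(|z|\le b_2)=\frac1{2(1-\varepsilon)}.$$

*Theorem 1.* Let $p\ge2$, let $\mu$ and $\sigma$ be the median and the median absolute deviation (MAD), and let $F=(1-\varepsilon)N_p(0,I)+\varepsilon G$. For every $w$ satisfying $(W_1)$, the SDE has

$$\sup_G\operatorname{cond}(V(F))\ge\frac{\varepsilon}{1-\varepsilon}\Big(\frac{b_1}{b_2}\Big)^2p.$$

If also $w$ is nonincreasing and $w(\sqrt p)\ge w(0)/2$, then $\sup_G\|t(F)\|\ge\varepsilon b_1\sqrt p/2-1$.

The last condition holds for the Huber weights recommended by Maronna and Yohai (1995). The theorem is elementary, and it shows that the growth seen in their Table 1 cannot be cured through $w$. The cause is the supremum in (1). Each good point is judged along its own direction, where it lies about $\sqrt p$ from the center, so outliers at that distance look ordinary.

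## 3. ONE DIRECTION FOR LOCATION

We use the following *contaminated normal model*. The sample contains $(1-\varepsilon)n$ independent $N_p(\theta,\Sigma)$ "good" points, where $\theta$ and the nonsingular $\Sigma$ are unknown. The other $\varepsilon n$ points are arbitrary, and may be chosen after seeing the good ones. Write "ave" for an average, and put

$$\|v\|_\Sigma=(v'\Sigma^{-1}v)^{1/2},\qquad\delta=\sqrt{(p+h)/n},$$

where $h\ge1$ fixes the confidence level.

In this section $\mu$ and $\sigma$ are the Cauchy maximum likelihood estimates. For a univariate sample $z_1,\dots,z_n$, they solve

$$\operatorname{ave}_j\psi\Big(\frac{z_j-\mu}\sigma\Big)=0,\qquad\psi(v)=\Big(\frac1{1+v^2}-\frac12,\ \frac v{1+v^2}\Big)'.\tag{3}$$

If fewer than half of the values coincide, then (3) has exactly one solution with $\sigma>0$ (Copas 1975). For a constant $T\ge1$, define the projection index

$$J(a)=\operatorname{ave}_i\log\{T^2+r_1(x_i,a,X)^2\}.\tag{4}$$

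Let $\hat a$ be any global maximizer of $J$. The *one-direction estimator* is the mean $t$ in (2), with

$$w_i=w(r_1(x_i,\hat a,X)).\tag{5}$$

Thus the supremum over directions is taken once for the whole sample, instead of once for each point. The set of estimates obtained in this way is affine equivariant. No preliminary multivariate estimator and no knowledge of $\varepsilon$ are required.

*Theorem 2 (minimax rate with one direction).* There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, and let $w$ satisfy $(W_1)$. Then there are $c,C>0$, depending only on $T$ and $w$, such that in the contaminated normal model with $\varepsilon+\delta\le c$, with probability at least $1-e^{-h}$, the estimator is well defined and

$$\|t-\theta\|_\Sigma\le C(\varepsilon+\delta)$$

for all choices of the outliers and of the maximizer.

*Remarks.*

1. The theorem covers the Huber weights $\min(1,\tau^2/r^2)$ and the rational weights $1/(1+r^2/\tau^2)$. The cutoff $\tau$ no longer depends on $p$.

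2. The direction $\hat a$ need not expose every outlier. The proof shows that $n^{-1}\sum w_i|v'(x_i-\theta)|$, summed over the outliers, is at most $C(\varepsilon+\delta)(v'\Sigma v)^{1/2}$ for *every* $v$. Hence the result does not depend on cancellation among the outliers that remain.

## 4. TWO DIRECTIONS FOR SCATTER

### 4.1 Two Inequalities for Arbitrary Data

Let $d$ range over a finite family of vectors in $\mathbb R^p$, and let $S$ be positive definite. For $k\in\{1,2\}$ with $k\le p$, consider

$$J_k(A)=\operatorname{ave}\log(1+\|A'd\|^2),\qquad A\in\mathbb R^{p\times k},\quad A'SA=I_k.\tag{6}$$

Call $A$ *extremal* if it is a global maximizer when $k=1$, or a local maximizer when $k=2$.

*Theorem 3.* Let $A$ be extremal, and let $u$ satisfy $u'Su=1$ and $A'Su=0$. Put $z=A'd$ and $y=u'd$. Then

$$\operatorname{ave}\frac{(1+z^2+y^2)^{1/2}}{1+z^2}\le1\qquad(k=1),\tag{7}$$

$$\operatorname{ave}\frac{y^2}{(1+\|z\|^2)^2}\le\frac12\operatorname{ave}\frac{\|z\|^2}{1+\|z\|^2}\qquad(k=2).\tag{8}$$

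Moreover, in both cases,

$$\operatorname{ave}\Big(\frac{|v'd|}{1+\|A'd\|^2}\Big)^k\le(v'Sv)^{k/2}\qquad\text{for all }v\in\mathbb R^p.\tag{9}$$

Nothing is assumed about the data or about their relation to $S$. If averages are replaced by expectations under $N_p(0,S)$, then (7) and (8) are equalities for all $A$ and $u$. Hence their constants cannot be improved.

### 4.2 Finite-Sample Behavior

Let $(m,S)$ be preliminary estimates of location and scatter. Take $A$ extremal for the vectors $d_i=x_i-m$, and define $(t,V)$ by (2) with

$$w_i=w(\|A'(x_i-m)\|).\tag{10}$$

The construction is affine equivariant when $(m,S)$ is. For $k=2$, the weights preserve the covariance matrix of normal data if

$$E\,w(\|z\|)(\|z\|^2-2)=0\qquad\text{for }z\sim N_2(0,I).\tag{11}$$

The redescending function $w(r)=(1+r^4/2)e^{-r^2/2}$ satisfies both $(W_2)$ and (11). In what follows, matrix norms are operator norms, and matrix inequalities refer to the positive semidefinite order.

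*Theorem 4.* Let $w$ satisfy $(W_k)$.

(a) Suppose that a number $K$ and a subsample of at least $n/2$ points have this property: for every $v$ with $v'Sv=1$, at most $n/8$ of the subsample's values $v'd_i$ fall outside $[-K,K]$, and at most $n/8$ fall in any interval of length $1/K$. Then $\|t-m\|_S\le C$. If $k=2$, then also $S/C\le V\le CS$. Here $C$ depends only on $K$ and $w$.

(b) Let $k=2$, and assume (11) and the contaminated normal model. Put

$$\gamma=\|m-\theta\|_\Sigma+\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|.$$

There are $c,C>0$, depending only on $w$, such that with probability at least $1-e^{-h}$,

$$\|t-\theta\|_\Sigma+\|\Sigma^{-1/2}V\Sigma^{-1/2}-I\|\le C(\varepsilon+\delta+\gamma)\tag{12}$$

for all outliers, all $(m,S)$ with $\varepsilon+\delta+\gamma\le c$, and all extremal $A$.

A natural choice of $(m,S)$ is the pair of projection estimators. Let $\mu$ and $\sigma$ be the median and the MAD, the latter normalized at the normal. Let $m$ minimize $r(\cdot,X)$, and let $S$ minimize $\sup_a|\log\{a'Sa/\sigma^2(a'X)\}|$.

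*Corollary 1.* Use this $(m,S)$, and let $w$ satisfy $(W_k)$.

(a) In the setting of Theorem 4(b), if $\varepsilon+\delta\le c$, then with probability at least $1-e^{-h}$ the bound (12) holds without the term $\gamma$.

(b) Suppose instead that for the good points $\Sigma^{-1/2}(x-\theta)$ is spherical with continuous univariate marginal $H$, and that $\varepsilon\le\varepsilon_0<1/2$. If $\delta\le c$, then with probability at least $1-e^{-h}$ we have $\|t-\theta\|_\Sigma\le C$ and, for $k=2$, $\Sigma/C\le V\le C\Sigma$. Here $c$ and $C$ depend only on $H$, $\varepsilon_0$, and $w$.

Part (b) needs no moments, so it includes the multivariate Cauchy distribution.

The preliminary estimators already satisfy bounds of the same order. What is new is that *a weighted mean and covariance matrix based on one scatterplot* satisfy them too. Ordinary reweighting destroys these bounds. Even with weights based on the true Mahalanobis distances, the proof of Theorem 1 gives a maximum condition number of at least $\varepsilon p/(1-\varepsilon)$.

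The second direction cannot be omitted, even if both the direction and the weight function are chosen with full knowledge of $F$.

*Theorem 5.* Let $p\ge4$, $s\ge1$, and

$$F=(1-\varepsilon)N_p(0,I)+\varepsilon N_p(0,\operatorname{diag}(s^2,s^2,1,\dots,1)).$$

For any unit vector $a$ and any measurable $W\ge0$ with $0<E_F\,W(a'x)\{1+(a'x)^2\}<\infty$, the covariance matrix of $F$ with weights $W(a'x)$ has condition number at least $1+\varepsilon(s-1/s)$.

### 4.3 Breakdown Point

Let $k=2$, let $w$ satisfy $(W_2)$, and let $X$ be in general position. Replace at most $n-p-1$ points, and suppose that $m$, $S$, and $S^{-1}$ remain bounded. Then $A$ is bounded, so the weights of the remaining original points are bounded away from zero.

By (9), $t$ and $V$ are therefore bounded. In addition, $V$ dominates a fixed multiple of the covariance matrix of some $p+1$ original points, so $V^{-1}$ is bounded. Hence $(t,V)$ attains Davies's (1987) maximal breakdown point $[(n-p+1)/2]/n$ whenever $(m,S)$ does.

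### 4.4 Computing the Plane

Maronna and Yohai (1995) found that local maxima defeat gradient methods for computing $r$. For $J_2$ they cause no trouble, because every local maximum serves. Related facts are known for nonconvex objectives over all $n$ weights (Cheng, Diakonikolas, Ge, and Soltanolkotabi 2020) and for rank-constrained semidefinite programs (Mei, Misiakiewicz, Montanari, and Oliveira 2017).

Standardize so that $S=I$. Let $R\ge1$ bound all $\|d\|$, and fix a tolerance $\tau\le1/4$. Given $A$, the least favorable $u$ in (8) is a leading eigenvector of $\operatorname{ave}\,dd'/(1+\|A'd\|^2)^2$, compressed to the orthogonal complement of the columns of $A$.

Suppose that (8) fails by more than $\tau$. By (A.7), rotating one of the two columns toward $u$ gives $J_2$ a second derivative larger than $2\tau$. The third derivative is at most $CR^3$. A rotation by $\tau/(CR^3)$, in the sense for which the first derivative is nonnegative, therefore gains at least $\tau^3/(2C^2R^6)$.

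Since $0\le J_2\le\log(1+R^2)$, inequality (8) holds up to $\tau$ after $O(R^6\tau^{-3}\log(1+R^2))$ rotations from any start. The proofs show that (9) then holds unchanged, and that (12) holds with $\tau$ added to $\varepsilon+\delta+\gamma$ throughout Theorem 4(b).

## 5. OUTLIER DETECTION

A scatterplot may mislead, because points that appear together can be far apart in the directions not shown. Applying Theorem 3 to pairwise differences gives a plot in which this effect is controlled, with no model and no preliminary estimator.

*Corollary 2.* Let $X\subset\mathbb R^p$ be any sample, with $p\ge2$, and let $s>0$. Among $p\times2$ matrices with orthonormal columns, let $U$ be any local maximizer of

$$\sum_{i,j}\log\{s^2+\|U'(x_i-x_j)\|^2\}.$$

Then every group of $\alpha n$ points whose images $U'x_i$ have diameter at most $s$ has covariance matrix at most $2s^2\alpha^{-2}I$.

The same plot serves for all groups at once, including minorities. Outliers may still hide inside an apparent cluster, but they cannot move its mean by much. If good points form a fraction $\beta$ of the group, then by the Cauchy–Schwarz inequality their mean is within $\sqrt2\,s/(\alpha\sqrt\beta)$ of the mean of the group.

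## 6. CONCLUSIONS

The growth of the bias of the SDE with $p$ is due to letting each point choose its own direction. With directions common to the whole sample, one suffices for location, and two are necessary and sufficient for scatter.

Some limitations remain. Theorem 2 requires a small contamination rate and a global maximizer, for which we give no efficient algorithm. The results for scatter, and those for all $\varepsilon<1/2$, use a preliminary standardization. We have not evaluated the constants in Theorems 2 and 4, so no claim is made about performance in small dimensions.

## APPENDIX A: PROOFS OF THE THEOREMS

### Proof of Theorem 1

Let $G$ put mass $1/2$ at each of $\pm se_1$, where $e_1$ is the first coordinate vector. By symmetry, $t=0$ and all projected medians vanish. As in Maronna and Yohai (1995, app. B), the MAD in a unit direction $a$ is $\chi(s|a_1|)$, where $\chi(v)=\max(b_1,\min(v,b_2))$.

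Since $v/\chi(v)$ is nondecreasing, the outliers have $r=s/\chi(s)$. This takes every positive value as $s$ varies, and $s\ge b_1r$. Also, $r(y,F)\ge\|y\|/b_2$ for all $y$. Put $w^*=\sup r^2w(r)$. The numerator of $V_{11}$ is at least $\varepsilon b_1^2r^2w(r)$. That of $V_{22}$ is at most

$$(1-\varepsilon)w^*b_2^2\,E(x_2^2/\|x\|^2)=(1-\varepsilon)w^*b_2^2/p,$$

where $x$ is standard normal. The first claim follows from $\operatorname{cond}(V)\ge V_{11}/V_{22}$.

For the second claim, let $G$ be the point mass at $se_1$, with $s=b_1\sqrt p$. The projected median lies between $0$ and $sa_1$, and the MAD is at least $b_1$. So the outlier has $r\le\sqrt p$. The numerator of $t_1$ is then at least $w(0)(\varepsilon s/2-1)$, and the denominator is at most $w(0)$. ∎

In the probabilistic arguments we take $\theta=0$ and $\Sigma=I$, by equivariance. We write $\operatorname{ave}_g$ and $\operatorname{ave}_o$ for $n^{-1}$ times the sums over the good points and over the outliers. The following auxiliary result is needed.

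*Lemma 1.* Let $f$ be locally Lipschitz on $\mathbb R^3$, with $|f(v)|+\|\nabla f(v)\|\le L(1+\|v\|^2)$ almost everywhere. Let $\varepsilon\le1/2$, $\delta\le1$, and $x\sim N_p(0,I)$. With probability at least $1-e^{-h}$,

$$|\operatorname{ave}_gf(B'x_i+b)-Ef(\tilde B'x+\tilde b)|\le C(\varepsilon+\delta+\|B-\tilde B\|+\|b-\tilde b\|)$$

for all $B,\tilde B\in\mathbb R^{p\times3}$ and $b,\tilde b\in\mathbb R^3$ of norm at most $L$. Here $C$ depends only on $L$.

*Proof.* The expectation is bounded and Lipschitz in $(B,b)$. So it suffices to bound by $C\delta$ the uniform deviation between the expectation and the mean over the good points, at equal parameters.

Let $\ell=1/\delta$, and let $\Pi$ be the projection onto the ball of radius $\ell$. Put $f_1=f\circ\Pi$ and $f_2(v)=(\|v\|-\ell/2)_+^2$. Then $|f-f_1|\le16Lf_2$. For $v=B'x+b$ we have $Ef_2(v)\le2E\|v\|^3/\ell\le C\delta$. Hence it suffices to treat $f_1$ and $f_2$.

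Let $v$ and $\tilde v$ correspond to parameters at distance $D$, and put $Y=1+\|v\|+\|\tilde v\|$. The increment $Z$ of either function satisfies $|Z|\le C\|v-\tilde v\|Y\min(Y,\ell)$. Normal moment bounds and the Cauchy–Schwarz inequality give

$$E|Z|^j\le C^j\ell^{j-2}E\|v-\tilde v\|^jY^{j+2}\le j!\,(CD)^j\ell^{j-2},\qquad j\ge2.$$

By Bernstein's inequality, the mean of $Z$ deviates from $EZ$ by more than $CD(\sqrt{s/n}+\ell s/n)$ with probability at most $2e^{-s}$.

Now chain from $(B,b)=0$, where the deviation vanishes, through nets of mesh $2^{-j}L$. Their log-cardinalities are at most $Cp(j+1)$. Take $s=C(p+h)(j+1)$ at level $j$. With probability at least $1-e^{-h}$, the total deviation is at most

$$C\sum_{j\ge0}2^{-j}\{\delta\sqrt{j+1}+\ell\delta^2(j+1)\}\le C\delta.\qquad∎$$

We apply the lemma to a fixed finite number of functions at once, which changes only the constants.

### Proof of Theorem 2

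Put $\eta=\varepsilon+\delta$. Constants $C$ are absolute, whereas constants $C'$ may depend on $T$ and $w$. Let $\rho(v)=\log(T^2+v^2)$. For a unit vector $b$ and $\xi=(\mu,\sigma)$, define

$$\Psi_b(\xi)=\operatorname{ave}\psi\Big(\frac{b'x_i-\mu}\sigma\Big),\qquad H_b(\xi)=\operatorname{ave}\rho\Big(\frac{b'x_i-\mu}\sigma\Big).$$

*Step 1: The univariate estimates.* Let $\Psi_0(\xi)=E\psi((z-\mu)/\sigma)$, with $z$ standard normal. It vanishes at a point $\xi_0=(0,\sigma_0)$. Put $\omega=1/(1+z^2/\sigma_0^2)$, so that $E\omega=1/2$. The Jacobian at $\xi_0$ is the nonsingular matrix

$$\Gamma=\frac2{\sigma_0}\begin{pmatrix}0&E\omega(1-\omega)\\-\operatorname{var}\omega&0\end{pmatrix}.$$

Fix a closed disk $\Xi\subset\{\sigma>0\}$, centered at $\xi_0$, on which $\|\Gamma^{-1}\nabla\Psi_0-I\|\le1/4$.

The functions $\psi$, $\dot\psi$, and $v\dot\psi(v)$ are bounded, where a dot denotes the derivative. So Lemma 1 shows that, on $\Xi$ and for all $b$, $\Psi_b$ and $\nabla\Psi_b$ are within $C\eta$ of $\Psi_0$ and $\nabla\Psi_0$. For small $\eta$, the map $\xi\mapsto\xi-\Gamma^{-1}\Psi_b(\xi)$ is thus a contraction of $\Xi$ with ratio $1/2$. Its fixed point $\xi_b$ is continuous in $b$, and

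$$\|\xi-\xi_b\|\le C\|\Psi_b(\xi)\|\quad(\xi\in\Xi),\qquad\|\xi_b-\xi_0\|\le C\eta.\tag{A.1}$$

Almost surely, at most $p+\varepsilon n<n/2$ projections coincide in any direction. Hence $\xi_b$ is the unique solution of (3). It follows that $J(b)=H_b(\xi_b)$ is continuous and has a maximizer.

*Step 2: Rotating the maximizer.* Let $a$ be a unit maximizer, and write $\xi_a=(\mu,\sigma)$. Fix a unit vector $u\perp a$. (If $p=1$, pass to Step 4.) Put

$$z_i=\frac{a'x_i-\mu}\sigma,\qquad y_i=\frac{u'x_i}\sigma,\qquad z_{i\varphi}=z_i\cos\varphi+y_i\sin\varphi,$$

and for any function $f$ put $\Delta_f(\varphi)=\operatorname{ave}\{f(z_{i\varphi})-f(z_i)\}$.

The $z_{i\varphi}$ are the standardized projections on $b=a\cos\varphi+u\sin\varphi$, with parameters $\xi^\varphi=(\mu\cos\varphi,\sigma)\in\Xi$. Therefore $\Psi_b(\xi^\varphi)=\Delta_\psi(\varphi)$, and (A.1) gives

$$\|\xi^\varphi-\xi_b\|\le C\|\Delta_\psi(\varphi)\|.\tag{A.2}$$

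Define $\lambda\in\mathbb R^2$ by $\nabla H_a(\xi_a)=\lambda'\nabla\Psi_a(\xi_a)$. We have

$$|\dot\rho(v)|+|v\dot\rho(v)|\le\min\{3,\ 2(|v|+v^2)/T^2\},$$

and $\operatorname{ave}_gz_i^2\le C$ by Lemma 1. Hence, for an absolute constant $C_1$,

$$\|\lambda\|\le C_1(T^{-2}+\varepsilon).\tag{A.3}$$

Let $g=\rho-\lambda'\psi$ and $\Lambda_b=H_b-\lambda'\Psi_b$. Since $\nabla\Lambda_a(\xi_a)=0$,

$$\nabla\Lambda_b(\xi^\varphi)=-\sigma^{-1}(\Delta_{\dot g}(\varphi),\ \Delta_{v\dot g}(\varphi)).$$

The functions $(1+|v|)\dot g$ and $(1+v^2)\ddot g$ are bounded by $C$, so the Hessian of $\Lambda_b$ is bounded by $C$ on $\Xi$. Maximality gives $\Lambda_b(\xi_b)=J(b)\le J(a)=\Lambda_a(\xi_a)$. By Taylor's formula and (A.2), for every $\varphi$,

$$\Delta_g(\varphi)\le\Lambda_b(\xi^\varphi)-\Lambda_b(\xi_b)\le C\sum_{f\in\mathcal F}\Delta_f(\varphi)^2.\tag{A.4}$$

Here $\mathcal F$ consists of the components of $\psi$, $\dot\psi$, $v\dot\psi$, $\dot\rho$, and $v\dot\rho$. All of these are bounded rational functions.

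*Step 3: The hidden outliers.* We use the operator $\mathcal D$, the function $\kappa$, and Lemma 2 of Appendix B. Put $M=\operatorname{ave}_o\kappa(z_i,y_i)$. We shall prove that

$$M\le C'\eta.\tag{A.5}$$

For $f\in\mathcal F$, split $\Delta_f$ into its good and outlying parts. The good part vanishes at $\varphi=0$ and has derivative

$$\operatorname{ave}_g\dot f(z_{i\varphi})(y_i\cos\varphi-z_i\sin\varphi).$$

The corresponding normal expectation is zero when $\mu$ is replaced by $0$, and $|\mu|\le C\eta$. By Lemma 1, the good part is at most $C'\eta|\varphi|$ in absolute value. By the Cauchy–Schwarz inequality, the square of the outlying part is at most $\varepsilon\operatorname{ave}_o\{f(z_{i\varphi})-f(z_i)\}^2$. So Lemma 2(d) yields

$$\int_{-\pi}^\pi\frac{\Delta_f(\varphi)^2}{4\sin^2(\varphi/2)}\,d\varphi\le C'(\eta^2+\varepsilon M).$$

Add (A.4) at $\varphi$ and $-\varphi$, and integrate against the positive kernel that defines $\mathcal D$. This gives

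$$\operatorname{ave}\mathcal Dg(z_i,y_i)\le C'(\eta^2+\varepsilon M).\tag{A.6}$$

By Lemmas 1 and 2(c), again comparing with $\mu=0$, the good points contribute at least $-C'\eta$ to the left side. By Lemma 2(a) and (b), the outliers contribute at least $(2/T-2\|\lambda\|)M-2\varepsilon$. Using (A.3), we obtain

$$(2/T-2C_1/T^2-C'\varepsilon)M\le C'\eta.$$

Take $T_0=\max(1,2C_1)$, and then $c$ so small that $C'\varepsilon\le1/(2T)$. This proves (A.5), uniformly in $u$.

*Step 4: The weighted mean.* By $(W_1)$, $w_i=w(|z_i|)\le C'/(1+z_i^2)$. Hence $w_i|a'x_i|\le C'$ and $w_i|u'x_i|\le C'\kappa(z_i,y_i)$. By (A.5), $\operatorname{ave}_ow_i|v'x_i|\le C'\eta$ for every unit vector $v$.

By symmetry, $E\,w(|a'x|/\sigma)v'x=0$. So Lemma 1 gives $|\operatorname{ave}_gw_iv'x_i|\le C'\eta$. It also gives $\operatorname{ave}w_i\ge Ew(|z|/\sigma_0)-C'\eta$, which is bounded away from zero for small $c$. Thus $\|t\|\le C'\eta$. ∎

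### Proof of Theorem 3

For $k=1$, the function $\varphi\mapsto J_1(A\cos\varphi+u\sin\varphi)$ has a global maximum at $0$. So $\mathcal D$ assigns it a nonpositive value. By Lemma 2(a) with $T=1$, this is (7).

For $k=2$, put $q=1+\|z\|^2$. Let $g_l(\varphi)$ be the value of $J_2$ when column $a_l$ is replaced by $a_l\cos\varphi+u\sin\varphi$. This rotation preserves the constraint, and

$$\ddot g_l(0)=\operatorname{ave}\{2(y^2-z_l^2)/q-4z_l^2y^2/q^2\}.$$

Adding the two expressions yields

$$\ddot g_1(0)+\ddot g_2(0)=4\operatorname{ave}f_0(z,y),\qquad f_0(z,y)=\frac{y^2}{q^2}-\frac{\|z\|^2}{2q}.\tag{A.7}$$

Both derivatives are nonpositive at a local maximum, which proves (8).

Any $v$ with $v'Sv=1$ can be written as $A\zeta+\beta u$, with $u$ as in the theorem and $\|\zeta\|^2+\beta^2=1$. Hence

$$(v'd)^2\le\|z\|^2+y^2,\tag{A.8}$$

where we set $y=0$ if $p=k$. For $k=1$, (9) follows from (7), or from $|z|\le1+z^2$ if $p=1$. For $k=2$, the left side of (9) is at most $\operatorname{ave}(1-1/q)(1/q+1/2)\le9/16$. ∎

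### Proof of Theorem 4

(a) At least $n/4$ points of the subsample have $\|A'd_i\|\le2K$. Their weights are at least $w_0=\min_{[0,2K]}w>0$. For $v'Sv=1$, it follows from (9) and $(W_k)$ that

$$\sum w_i|v'd_i|^k\Big/\sum w_i\le C.$$

This bounds $|v'(t-m)|$ and, for $k=2$, also $v'Vv$. At least $n/8$ of those same points have $|v'(x_i-t)|\ge1/(2K)$. Hence $v'Vv\ge w_0/(32K^2\sup w)$.

(b) Put $\eta=\varepsilon+\delta+\gamma$, and let $u$ be as in Theorem 3. The matrix $(A,u)$ is within $C\gamma$ of $S^{1/2}(A,u)$, which has orthonormal columns. Also, $\|m\|\le\gamma$.

Under the standard normal law the index is rotation invariant, so (A.7) shows that $f_0$ has expectation zero. Lemma 1 then gives $\operatorname{ave}_gf_0\ge-C\eta$. Since $\operatorname{ave}f_0\le0$,

$$\operatorname{ave}_o\,y_i^2/q_i^2\le C\eta+\varepsilon/2.$$

By (A.8) and $(W_2)$, $\operatorname{ave}_ow_i(v'd_i)^2\le C\eta$ for every unit vector $v$. Since $\operatorname{ave}_ow_i\le C\varepsilon$, also $\operatorname{ave}_ow_i|v'd_i|\le C\eta$.

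Let $\bar w=Ew(\|z\|)$ for $z\sim N_2(0,I)$, and let $\tilde A=S^{1/2}A$. By (11) and the independence of orthogonal normal components,

$$E\,w(\|\tilde A'x\|)x=0,\qquad E\,w(\|\tilde A'x\|)xx'=\bar wI.$$

Apply Lemma 1 to $w(\|z\|)y^j$, $j=0,1,2$, now with $y=v'd$, and add the contributions of the outliers. We find that $\operatorname{ave}w_i$, $\operatorname{ave}w_id_i$, and $\operatorname{ave}w_id_id_i'$ are within $C\eta$ of $\bar w$, $0$, and $\bar wI$. This implies (12). ∎

### Proof of Corollary 1

The sets $\{x:a'x\in Q\}$, with $Q$ an interval, have Vapnik–Chervonenkis dimension $O(p)$. So with probability at least $1-e^{-h}/2$, their frequencies among the good points are uniformly within $C\delta$ of their probabilities (Vershynin 2018, thm. 8.3.23, together with the bounded differences inequality).

In case (a), it follows that $|\mu(a'X)|+|\sigma(a'X)-1|\le C(\varepsilon+\delta)$ for all unit $a$. In case (b), since $H$ is continuous and $\varepsilon_0<1/2$, it follows for small $\delta$ that $|\mu(a'X)|$ and $|\log\sigma(a'X)|$ are bounded in terms of $H$ and $\varepsilon_0$.

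Comparing the minimizers $m$ and $S$ with the candidates $0$ and $I$ gives

$$r(m,X)\le r(0,X),\qquad\sup_{\|a\|=1}|\log a'Sa|\le4\sup_{\|a\|=1}|\log\sigma(a'X)|.$$

In case (a), this yields $\gamma\le C(\varepsilon+\delta)$, and we apply Theorem 4(b) with $h+1$ in place of $h$. In case (b), $m$, $S$, and $S^{-1}$ are bounded. For small $\delta$, the good points then satisfy the hypothesis of Theorem 4(a), with $K$ depending only on $H$ and $\varepsilon_0$. ∎

### Proof of Theorem 5

Choose unit vectors $u\in\operatorname{span}(e_1,e_2)$ and $v\in\operatorname{span}(e_3,e_4)$, both orthogonal to $a$. Within each component of $F$, the variables $u'x$ and $v'x$ are centered and independent of $a'x$. Hence $v'Vv=1$ and $u'Vu=1+\beta(s^2-1)$, where $\beta$ is the share of the total weight carried by the second component.

Under that component, $a'x$ has standard deviation in $[1,s]$. So its density is everywhere at least $1/s$ times the standard normal density. Thus $\beta\ge\varepsilon/s$. ∎

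### Proof of Corollary 2

Apply (9) to the $n^2$ differences $x_i-x_j$, with $S=s^2I$ and $A=U/s$. Pairs within the group have $1+\|A'd\|^2\le2$. So for a unit vector $v$, the sum of $(v'd)^2$ over these pairs is at most $4s^2n^2$. The variance of $v'x$ in the group is this sum divided by $2\alpha^2n^2$. ∎

## APPENDIX B: EXPLICIT CALCULATIONS ON THE CIRCLE

For a smooth $2\pi$-periodic function $g$, define

$$\mathcal Dg=\frac1\pi\int_0^\pi\frac{g(\varphi)+g(-\varphi)-2g(0)}{4\sin^2(\varphi/2)}\,d\varphi.$$

This is the generator of the Poisson semigroup, evaluated at $0$. Fejér's integral gives $\mathcal De^{\mathrm ij\varphi}=-|j|$ for integer $j$.

For real $z$ and $y$, put $z_\varphi=z\cos\varphi+y\sin\varphi$. For a function $f$ on the line, write $\mathcal Df(z,y)$ for the value of $\mathcal D$ at $\varphi\mapsto f(z_\varphi)$. Let

$$\kappa(z,y)=(1+z^2+y^2)^{1/2}/(1+z^2).$$

*Lemma 2.* Let $\rho(v)=\log(T^2+v^2)$ with $T\ge1$, and let $\psi$ be as in (3).

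(a) $\mathcal D\rho=2T(T^2+z^2+y^2)^{1/2}/(T^2+z^2)-2\ge2\kappa/T-2$.

(b) $\|\mathcal D\psi\|\le2\kappa$.

(c) Both functions have mean zero on each circle $z^2+y^2=R^2$. They satisfy the growth condition of Lemma 1, with $L$ depending only on $T$.

(d) If $f$ is a rational function bounded on the line, then for a constant $C_f$,

$$\int_{-\pi}^\pi\frac{\{f(z_\varphi)-f(z)\}^2}{4\sin^2(\varphi/2)}\,d\varphi\le C_f\,\kappa(z,y).$$

*Proof.* Write $z_\varphi=R\cos(\varphi-\varphi_0)$. For $s>0$, put $Q=(R^2+s^2)^{1/2}$ and $\zeta=\mathrm iR/(Q+s)$. Then $|\zeta|<1$, and

$$s-\mathrm iz_\varphi=\tfrac12(Q+s)(1-\zeta e^{\mathrm i(\varphi-\varphi_0)})(1-\zeta e^{-\mathrm i(\varphi-\varphi_0)}).$$

Expanding the logarithms and applying $\mathcal D$ term by term gives

$$\mathcal D\log(s-\mathrm iz_\varphi)=2\sum_{j\ge1}\zeta^j\cos j\varphi_0=\frac Q{s-\mathrm iz}-1.\tag{B.1}$$

Twice the real part, at $s=T$, is the formula in (a). The inequality follows from $T\ge1$ and $T^2+z^2\le T^2(1+z^2)$.

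Identify $\psi(v)$ with the complex number $(1-\mathrm iv)^{-1}-1/2$. Differentiating (B.1) with respect to $s$ at $s=1$ gives

$$\mathcal D\psi=\frac1{Q(1-\mathrm iz)}-\frac Q{(1-\mathrm iz)^2}.$$

Each term has modulus at most $\kappa$, which proves (b).

The series in (B.1) and its derivative in $s$ have mean zero over $\varphi_0$. The explicit formulas show that $\mathcal D\rho$, $\mathcal D\psi$, and their gradients grow at most linearly. This proves (c).

Finally, a bounded rational function is smooth on the projective line, and hence Lipschitz for the chordal distance:

$$\{f(v)-f(z)\}^2\le C_f\frac{(v-z)^2}{(1+v^2)(1+z^2)}.$$

Since $|z_\varphi-z|\le2R|\sin(\varphi/2)|$, the integral in (d) is at most

$$\frac{C_fR^2}{1+z^2}\int_{-\pi}^\pi\frac{d\varphi}{1+R^2\cos^2\varphi}=\frac{2\pi C_fR^2}{(1+z^2)(1+R^2)^{1/2}}\le2\pi C_f\,\kappa.\qquad∎$$
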